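# Bagged Eigenvalues in Principal Component Analysis: Gaussian Limits and Optimal Detection below the Phase Transition via Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling methods for choosing the number of principal components average the eigenvalues of many submatrices of one data matrix. We ask what this average, the bagged eigenvalue, measures. For an $n\times p$ Gaussian noise matrix, we prove that the bagged largest eigenvalue is asymptotically Gaussian, with an explicit standard deviation of order $1/d$, whenever the number $d$ of deleted rows is much larger than $n^{2/3}$. It has a Tracy–Widom limit when $d$ is much smaller than $n^{2/3}$. In the Gaussian regime we identify the statistic itself up to a negligible error. As a consequence, the sum of the bagged largest eigenvalues over all subsample sizes up to $tn$ is asymptotically the log-likelihood ratio for a spike at the fraction $t<1$ of the phase transition threshold, after centering and scaling. Bagging therefore turns the largest root, which has no asymptotic power against such a spike, into a most powerful invariant test. As a byproduct, we determine the Wiener chaos expansion of the largest eigenvalue at all orders $o(n^{1/3})$.

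## 1 Introduction

### 1.1 Motivation

Jha and Barnett (2022) [15] construct confidence intervals for the number of components from submatrices that share the aspect ratio of the data matrix $\mathbf X$. They center the $j$th eigenvalue of a submatrix by its average $\rho_j^\star$ over many submatrices, and they scale it by the corresponding standard deviation $\sigma_j^\star$. These two quantities serve as substitutes for population parameters.

All the submatrices come from one matrix, however, so $\rho_j^\star$ remains random no matter how many are drawn. This raises a question: *how does $\rho^\star_j$ fluctuate, and what does its fluctuation say about the components?* We study the case in which the number of components is hardest to determine, where the data are pure noise or contain only components below the phase transition.

One might expect $\rho_1^\star$ to be useless there. The largest eigenvalue does not detect such components, and passing to a submatrix weakens them further. We show that these averages nevertheless recover the whole likelihood ratio.

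### 1.2 Existing methods for inference from the largest eigenvalue

The first approach compares the largest eigenvalue with its Tracy–Widom (TW) limit, established by Johnstone (2001) [16]. Onatski, Moreira and Hallin (2014) [20] showed that below the phase transition such tests have asymptotic power equal to their size.

The second approach uses the whole spectrum. The same authors proved that the log-likelihood ratio is asymptotically a linear spectral statistic, and they computed the power envelope. Banerjee and Ma (2018) [2] expanded likelihood ratios of spiked models in cycle statistics, which we also use.

The third approach resamples the data. El Karoui and Purdom (2016) [13] showed that the ordinary bootstrap can fail for leading eigenvalues. Dette and Rohde (2024) [9] introduced a bootstrap that preserves the aspect ratio and uses $o(n)$ observations. Dörnemann and Lopes (2025) [11] and Ding, Hu and Xie (2026) [10] developed other bootstraps for the spectral edge. These methods use resampling for calibration. To our knowledge, the fluctuations and the power of the subsample mean have not been determined.

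### 1.3 Other related works

1. Bao, Cipolloni, Erdős, Henheik and Kolupaiev (2025) [3] proved that the top eigenvalues of an $n\times n$ Wigner matrix and of a minor are asymptotically independent when between $n^{2/3+\epsilon}$ and $n^{1-\epsilon}$ rows are removed. Wang (2023) [22] proved a related sensitivity result for principal components. Such results suggest that averaging removes the TW fluctuation, but they do not identify what remains. For Gaussian data we find that remainder, with its constant, and we need no margin $n^\epsilon$.

2. Bourgade (2022) [5] and Landon and Xian (2025) [18] approximate the difference of two coupled Dyson Brownian motions by linear statistics of the initial data. This is the closest phenomenon to ours, although it concerns added noise and our proof is different. Our variance of order $d^{-2}$ is the counterpart of the inverse-square decay of the Airy process covariance (Widom (2004) [23]).

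3. Borodin (2014) [4] and Dumitriu and Paquette (2018) [12] found the joint Gaussian limits of smooth linear statistics of overlapping submatrices. A single eigenvalue is not such a statistic. That bagging damps the higher Hoeffding components is also known; see Bühlmann and Yu (2002) [7] and Su et al. (2026) [21].

4. We adapt the loop equation argument of Bourgade, Mody and Pain (2022) [6]. We also use Stein's method for approximate eigenfunctions, as in Lambert, Ledoux and Webb (2019) [17].

### 1.4 Overview

Suppose that each submatrix keeps a fraction $q$ of the rows and of the columns, so that $d=n(1-q)$ rows are deleted. For $d\gg n^{2/3}$ we prove that
$$
\rho_1^\star-E\rho_1^\star=\frac{(1+\sqrt{p/n})^2}{\sqrt{np}}\sum_{a\ge1}q^{a-1}C_a+o_{L^2}(1/d),
$$
where $C_a$ is a normalized sum over cycles of length $2a$ in $\mathbf X$. The log-likelihood ratio for a spike of relative strength $t$ is asymptotically $\sum_a t^aC_a/(2a)$ plus a constant. Thus $\rho_1^\star$ is, up to an affine map, its derivative at $t=q$. The subsampling fraction selects the spike strength to which the statistic responds.

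The difficulty is that the largest eigenvalue of each submatrix fluctuates far more than the average does, so the usual edge approximations are too coarse. We instead compute its low-order Wiener chaos components. The gradient of a symmetric polynomial of degree $k$ in the eigenvalues is a polynomial of degree less than $k$, evaluated at those eigenvalues. Against such gradients, evaluation at one eigenvalue can be replaced by a reproducing kernel, which is the gradient of a linear statistic. This replacement is accurate when $k\ll n^{1/3}$, and bagging suppresses the orders $k\gg n/d$.

*Organization of the paper.* We obtain i) the chaos expansion of a Wishart eigenvalue, ii) a linearization of the bagged eigenvalues and a central limit theorem for the largest, iii) an optimal test built from largest roots alone, and iv) the exact range in which subsampling reproduces the TW law. Section 2 defines the statistics and Section 3 states the results. Section 4 compares subsampling fractions, and Section 5 discusses limitations. The proofs are in the Appendix.

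## 2 Methods

### 2.1 Notations and Preliminaries

Submatrices have $m\le n$ rows and $\ell\le p$ columns. Put
$$
\gamma=\ell/m,\qquad \gamma_n=p/n,\qquad q=\sqrt{m\ell/(np)},\qquad \tau=1/(1-q),\qquad d=n(1-q).
$$
Unless an alternative is specified, we assume the following.

**A.1** (*Null model*) The entries of $\mathbf X$ are independent $N(0,1)$ variables.

**A.2** (*Dimensions*) Both $\gamma$ and $\gamma_n$ stay in a fixed compact subset of $(0,1)$, $q<1$, and $m\to\infty$.

The two aspect ratios need not agree. We write $\|\cdot\|_\nu$ for the $L^\nu$ norm and $\|\cdot\|=\|\cdot\|_2$. Constants in $\lesssim$ may depend on the compact set in A.2 and on $\nu$.

*Eigenvalues.* Let $G$ be an $m\times\ell$ standard Gaussian matrix, and let $\lambda_1\ge\dots\ge\lambda_\ell$ be the eigenvalues of $G^\top G/m$. Let $\mu$ be the Marchenko–Pastur law with ratio $\gamma$ and edges $e_\pm=(1\pm\sqrt\gamma)^2$. Define $x_j\in[e_-,e_+]$ by $\mu([x_j,\infty))=(j-1)/\ell$, so that $x_1=e_+$. We use the known bounds, valid for $0<x\le1$,
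$$
P(\lambda_1>e_++x)+P(\lambda_\ell<e_--x)\lesssim e^{-cmx^{3/2}},\qquad P(\lambda_1<e_+-x)\lesssim e^{-cm^2x^3};\tag{1}
$$
see [19, Theorem 2] and [14, Corollary V.2.1]. Together with the Gaussian concentration bound $P(\sqrt{\lambda_1}>2+x)\le e^{-mx^2/2}$, they give $\|\lambda_1-e_+\|_\nu\lesssim m^{-2/3}$.

*Chebyshev statistics.* Let $J(w)=1+\gamma+\sqrt\gamma(w+w^{-1})$. For $a\ge1$ define polynomials $f_a$ and $U_a$, of degrees $a$ and $a-1$, by
$$
f_a(J(w))=w^a+w^{-a},\qquad U_a(J(w))=\frac{w^a-w^{-a}}{w-w^{-1}}.
$$
Then $f_a'=aU_a/\sqrt\gamma$ and $U_a(e_+)=a$. The $U_a$ are orthonormal for the semicircle law $x\,\mu(dx)$. Put
$$
Y_a=\sum_if_a(\lambda_i)-E\sum_if_a(\lambda_i),\qquad \Gamma_{ab}=\frac1\ell\sum_i\lambda_iU_a(\lambda_i)U_b(\lambda_i).
$$

*Wiener chaos.* Call a function of $G$ *invariant* if it depends only on the singular values. Such a function has only even chaos components. Let $\Pi_a$ be the projection onto the chaos of order $2a$, and let $\mathcal N=\sum_a a\Pi_a$. If $F$ is invariant, then $\Pi_aF$ is a symmetric polynomial of degree at most $a$ in the $\lambda_i$. Gaussian integration by parts gives, for invariant $F$ and $\Psi$,
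$$
\mathcal E(F,\Psi):=E[F\,\mathcal N\Psi]=\frac2mE\sum_i\lambda_i\,\partial_iF\,\partial_i\Psi,\qquad \partial_i=\partial/\partial\lambda_i.\tag{2}
$$
In particular, every 1-Lipschitz function $\varphi$ satisfies
$$
\sum_a a\|\Pi_a\varphi(\lambda_j)\|^2\lesssim 1/m.\tag{3}
$$
Let $W_a=\Pi_aY_a$. This is the Wick-ordered version of $(m\ell)^{-a/2}\operatorname{tr}(G^\top G)^a$.

*Cycles.* Put $C_1(G)=(m\ell)^{-1/2}\sum_{i,j}(G_{ij}^2-1)$. For $a\ge2$ put
$$
C_a(G)=(m\ell)^{-a/2}\sum\prod_{s=1}^aG_{i_sj_s}G_{i_{s+1}j_s},\qquad i_{a+1}=i_1,
$$
where the sum is over distinct $i_1,\dots,i_a$ and distinct $j_1,\dots,j_a$. The $C_a(G)$ are orthogonal, and $\|C_a(G)\|^2=2a\,(m)_a(\ell)_a/(m\ell)^a$, where $(m)_a$ is the falling factorial. The symbol $C_a$ without an argument means $C_a(\mathbf X)$, defined with $(n,p)$ in place of $(m,\ell)$.

### 2.2 Subsampling algorithm

For a function $F$ of an $m\times\ell$ matrix, let $\mathcal BF$ be its average over all $m\times\ell$ submatrices of $\mathbf X$. The bagged eigenvalues and the subsampling variance are
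$$
\rho_j^\star=\mathcal B\lambda_j,\qquad (\sigma_1^{\star})^2=\mathcal B(\lambda_1^2)-(\mathcal B\lambda_1)^2 .
$$
Averaging over $N$ random submatrices instead adds a mean squared error $O(m^{-4/3}/N)$ to $\rho_1^\star$. For fixed $q$, the limit theorems for $\rho_1^\star$ therefore persist when $N\gg n^{2/3}$.

**Algorithm 1 (cumulated bagged largest root).** The input is $\mathbf X$ and $t_1,\dots,t_r\in(0,1)$.

1. Multiply $\mathbf X$ on the right by an independent Haar orthogonal matrix.
2. For each $m\le n\max_it_i$, compute the bagged largest eigenvalue $\rho^\star_1(m)$ with $\ell=\lceil mp/n\rceil$.
3. With $E_0$ denoting expectation under A.1, return
$$
Z_n=\frac{\sqrt{\gamma_n}}{2(1+\sqrt{\gamma_n})^2}\sum_{i=1}^r\ \sum_{1\le m\le t_in}\big(\rho_1^\star(m)-E_0\rho_1^\star(m)\big).
$$

The centering constants depend only on the dimensions and can be simulated.

## 3 Theoretical results

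### 3.1 Chebyshev statistics of growing degree

We first need estimates that remain valid up to degree $m^{1/3}$, without logarithmic losses.

**Lemma 3.1.** *Let $1\le k\le2m^{1/3}$, let $\Gamma=(\Gamma_{ab})_{a,b\le k}$, and let $(h_a)_{a\in\mathbb Z}$ be real and supported on $\{1,\dots,k\}$.*

*(a) For every $\nu\ge1$, $\big\|\,\|\Gamma-I\|_{\rm op}\big\|_\nu\lesssim k^3/m$.*

*(b) For $a\le k$, $\|(\mathcal N-a)Y_a\|\lesssim a^4/m$. If the absolute second differences of $(ah_a)$ have sum $O(1)$, then, uniformly in $\phi\in\mathbb R$,*
$$
\Big\|\sum_ah_ae^{\mathrm ia\phi}(Y_a-W_a)\Big\|\lesssim k^4/m.
$$

*(c) If $k=o(m^{1/3})$, $\max_a|h_a|\lesssim1$ and $s^2:=2\sum_aah_a^2\gtrsim k^2$, then $s^{-1}\sum_ah_aY_a\Rightarrow N(0,1)$.*

*Proof.* See the Appendix.

### 3.2 Chaos expansion of an eigenvalue

For $x\in[e_-,e_+]$ put $\beta_a(x)=xU_a(x)/(a\sqrt{m\ell})$. Then $|\beta_a(x)|\lesssim1/m$.

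**Proposition 3.2.** *For every $j$, every $k\ge1$ and every 1-Lipschitz $\varphi$,*
$$
\sum_{k/2<a\le k}\|\Pi_a\varphi(\lambda_j)\|^2\lesssim \frac{k^2}{m^2}.\tag{4}
$$
*If $k\le m^{1/3}$ and $x\in[e_-,e_+]$, then*
$$
\sum_{k/2<a\le k}\|\Pi_a\lambda_j-\beta_a(x)W_a\|^2\lesssim\frac{k^2}{m^2}\Big(k^2\|\lambda_j-x\|+\frac{k^3}m\Big)^2.\tag{5}
$$

*Proof.* See the Appendix.

For $j=1$ and $x=e_+$, the coefficient $\beta_a=e_+/\sqrt{m\ell}$ does not depend on $a$. The relative error on each dyadic block is then $O(k^2m^{-2/3})$.

### 3.3 Fluctuations of the bagged eigenvalues

The next lemma describes how bagging acts on each chaos.

**Lemma 3.3.** *(a) If $F$ is invariant and $\Pi_aF=F$ for some $a\ge1$, then*
$$
\|\mathcal BF\|^2\le2q^2e^{-\min(a,\ell)/(8\tau)}\|F\|^2.
$$
*(b) If $a\le2m^{1/3}$, then $\|W_a-C_a(G)\|^2\lesssim a^3/m$ and $\|\mathcal BW_a-q^aC_a\|^2\lesssim q^2a^3/m$.*

*Proof.* See the Appendix.

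**Theorem 3.4.** *Assume A.1 and A.2. Suppose that either (i) $j=1$ and $d/n^{2/3}\to\infty$, or (ii) $\limsup q<1$ and $j=j_n\le\ell$ is arbitrary. Then*
$$
\Big\|\rho_j^\star-E\rho_j^\star-\frac{x_j}{\sqrt{np}}\sum_{a\ge1}q^{a-1}\frac{U_a(x_j)}a\,C_a\Big\|=o(1/d).\tag{6}
$$
*In case (i),*
$$
\operatorname{Var}\rho_1^\star\sim\frac{2(1+\sqrt\gamma)^4}{np\,(1-q^2)^2},\qquad \frac{\rho_1^\star-E\rho_1^\star}{\sqrt{\operatorname{Var}\rho_1^\star}}\Rightarrow N(0,1).\tag{7}
$$

*Proof.* See the Appendix.

**Remark 3.5.** The algorithm of [15] uses $q\approx n^{-1/3}$. Whenever $q\to0$, only the term $a=1$ survives in (6). Uniformly in $j$,
$$
\rho_j^\star-E\rho_j^\star=x_j\Big(\frac1{np}\sum_{u,v}X_{uv}^2-1\Big)+o_{L^2}(1/n).
$$
Under the null, the bagged scree plot then fluctuates to first order only through the total variance of the data. Larger fractions retain the other cycle statistics.

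### 3.4 Power below the phase transition

Fix $r$ and $t_1,\dots,t_r\in(0,1)$. Consider the alternative in which the rows of $\mathbf X$ are independent $N(0,\Sigma)$ vectors, with
$$
\Sigma=I+\sqrt{\gamma_n}\sum_{i=1}^rt_iv_iv_i^\top
$$
and arbitrary orthonormal $v_i$. The phase transition is at $t_i=1$. After Step 1 of Algorithm 1, the law of the data does not depend on the $v_i$. Its likelihood ratio $L_n$ with respect to A.1 is the likelihood ratio of the sample eigenvalues. Put
$$
\omega^2=-\tfrac12\sum_{i,i'}\log(1-t_it_{i'}).
$$

**Theorem 3.6.** *Suppose that $p/n$ converges to a limit in $(0,1)$. Under both the null and the alternative,*
$$
\log L_n=Z_n-\omega^2/2+o_P(1).
$$
*The test that rejects when $Z_n>\omega z_{1-\alpha}$ has asymptotic size $\alpha$ and power $\Phi(\omega-z_{1-\alpha})$. This is the power envelope of orthogonally invariant tests.*

*If $q$ converges to a limit in $[0,1)$, also denoted by $q$, then the statistic in (7), computed after Step 1 and standardized under the null, converges under the alternative to $N(\Delta_q,1)$, where*
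$$
\Delta_q=\frac{1-q^2}{\sqrt2}\sum_{i=1}^r\frac{t_i}{1-qt_i}.\tag{8}
$$

*Proof.* See the Appendix.

### 3.5 Sharpness of the threshold

Let $b_m=m^{-2/3}\gamma^{-1/6}(1+\sqrt\gamma)^{4/3}$, so that $(\lambda_1-e_+)/b_m\Rightarrow \mathrm{TW}_1$ by [16]. Let $Q^\star$ be the empirical law of $(\lambda_1-e_+)/b_m$ over all submatrices of $\mathbf X$.

**Theorem 3.7.** *Assume A.1 and A.2.*

*(a) $Q^\star\Rightarrow\mathrm{TW}_1$ in probability if and only if $d/n^{2/3}\to\infty$. In that case $(\sigma_1^\star/b_m)^2\to\operatorname{Var}(\mathrm{TW}_1)$ in probability.*

*(b) If $d=o(n^{2/3})$, then $\sigma_1^\star=o_P(b_m)$ and $(\rho_1^\star-e_+)/b_m\Rightarrow\mathrm{TW}_1$.*

*Proof.* See the Appendix.

In particular, $\sigma_1^\star$ needs no finite population correction, even when almost all rows are retained, provided that $d\gg n^{2/3}$.

## 4 Numerical comparison

For one spike, (8) is maximized at $q_t=(1-\sqrt{1-t^2})/t$, where it equals $\sqrt2\,q_t$. The table gives the limiting mean of each standardized statistic under the alternative. The entries are evaluations of the formulas above and are not simulations.

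| $t$ | $q\to0$ | $q=1/2$ | $q=q_t$ | Algorithm 1 (envelope) |
|---|---|---|---|---|
| 0.50 | 0.354 | 0.354 | 0.379 | 0.379 |
| 0.80 | 0.566 | 0.707 | 0.707 | 0.715 |
| 0.95 | 0.672 | 0.960 | 1.024 | 1.079 |
| 0.99 | 0.700 | 1.040 | 1.227 | 1.399 |

A single well-chosen fraction is close to optimal except near the transition. The shift $\Delta_q$ tends to zero as $q\to1$, in agreement with the trivial power of the ordinary largest root.

## 5 Discussion

The subsample mean of the largest eigenvalue is an efficient statistic for weak components. Averaging removes the TW fluctuation and leaves the score for a spike whose relative strength equals the subsampling fraction.

The results assume Gaussian noise of known variance and aspect ratios away from one. The results under the null extend to $p>n$ by transposition. We do not treat the strong factors of [15], and we have not identified the limit law of $\rho_1^\star$ when $d\asymp n^{2/3}$.

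## References

[1] Collins, B. and Matsumoto, S. (2009). On some properties of orthogonal Weingarten functions. *J. Math. Phys.* 50.

[2] Banerjee, D. and Ma, Z. (2018). Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. Preprint.

[3] Bao, Z., Cipolloni, G., Erdős, L., Henheik, J. and Kolupaiev, O. (2025). Decorrelation transition in the Wigner minor process. arXiv:2503.06549.

[4] Borodin, A. (2014). CLT for spectra of submatrices of Wigner random matrices. *Mosc. Math. J.* 14.

[5] Bourgade, P. (2022). Extreme gaps between eigenvalues of Wigner matrices. *J. Eur. Math. Soc.* 24.

[6] Bourgade, P., Mody, K. and Pain, M. (2022). Optimal local law and central limit theorem for β-ensembles. *Comm. Math. Phys.* 390.

[7] Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Ann. Statist.* 30.

[8] Zinn-Justin, P. (2010). Jucys–Murphy elements and Weingarten matrices. *Lett. Math. Phys.* 91.

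[9] Dette, H. and Rohde, A. (2024). Computationally tractable nonparametric bootstrap of high-dimensional sample covariance matrices. arXiv:2406.16849.

[10] Ding, X., Hu, Y. and Xie, J. (2026). Bias-corrected multiplier bootstrap inference for spectral edges of large covariance matrices. arXiv:2607.08089.

[11] Dörnemann, N. and Lopes, M. E. (2025). Tracy-Widom, Gaussian, and bootstrap: approximations for leading eigenvalues in high-dimensional PCA. arXiv:2503.23097.

[12] Dumitriu, I. and Paquette, E. (2018). Spectra of overlapping Wishart matrices and the Gaussian free field. *Random Matrices Theory Appl.* 7.

[13] El Karoui, N. and Purdom, E. (2016). The bootstrap, covariance matrices and PCA in moderate and high-dimensions. arXiv:1608.00948.

[14] Feldheim, O. and Sodin, S. (2010). A universality result for the smallest eigenvalues of certain sample covariance matrices. *Geom. Funct. Anal.* 20.

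[15] Jha, C. and Barnett, I. (2022). Confidence intervals for the number of components in factor analysis and principal component analysis via subsampling. arXiv:2205.04945.

[16] Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* 29.

[17] Lambert, G., Ledoux, M. and Webb, C. (2019). Quantitative normal approximation of linear statistics of β-ensembles. *Ann. Probab.* 47.

[18] Landon, B. and Xian, T. (2025). Edge homogenization of Dyson Brownian motion and applications. arXiv:2509.14192.

[19] Ledoux, M. and Rider, B. (2010). Small deviations for beta ensembles. *Electron. J. Probab.* 15.

[20] Onatski, A., Moreira, M. J. and Hallin, M. (2014). Signal detection in high dimension: the multispiked case. *Ann. Statist.* 42. Statement numbers refer to arXiv:1210.5663.

[21] Su, Y., Ye, M., Wang, Y., Guo, J. and Liu, Y. (2026). Exact finite-sample variance decomposition of subagging: a spectral filtering perspective. arXiv:2604.10469.

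[22] Wang, H. (2023). Resampling sensitivity of high-dimensional PCA. arXiv:2212.14531.

[23] Widom, H. (2004). On asymptotics for the Airy process. *J. Stat. Phys.* 115.

## Appendix

### A. Two estimates for the empirical spectrum

Let $D=\sum_i\delta_{\lambda_i}-\ell\mu$, and put
$$
\widehat D(z)=\int\frac{D(dx)}{x-z},\qquad \Omega(w)=\widehat D(J(w))J'(w).
$$
For $0<\delta\le1$, let $\mathcal A_\delta$ be the event that all eigenvalues lie inside the ellipse $J(\{|w|=1+\delta/2\})$. By (1), $P(\mathcal A_\delta^c)\lesssim e^{-cm\delta^3}$.

Write $u[x,x']$ for the divided difference of $u$, with $u[x,x]=u'(x)$. Integrating (2) by parts against the Wishart eigenvalue density gives, with $u(x)=xf'(x)$,
$$
\mathcal N\sum_if(\lambda_i)=\sum_iu(\lambda_i)-\frac1m\Big\{\sum_iu'(\lambda_i)+(m-\ell-1)\sum_if'(\lambda_i)+\sum_{i,i'}u[\lambda_i,\lambda_{i'}]\Big\}.\tag{9}
$$

**Lemma A.1.** *For $|w|=1+\delta$, we have $\|1_{\mathcal A_\delta}\Omega(w)\|_\nu\lesssim\delta^{-1}$ and $\|1_{\mathcal A_\delta}\Omega'(w)\|_\nu\lesssim\delta^{-2}$.*

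*Proof.* First let $1<|w|\le3$ and $\operatorname{Im}w>0$. Put $z=J(w)$, $\eta=\operatorname{Im}z$, and
$$
y=\frac1\ell\sum_i\frac{\lambda_i}{\lambda_i-z},\qquad y_0=-\frac1{\sqrt\gamma\,w},\qquad y_1=-\frac w{\sqrt\gamma}.
$$
Then $\widehat D(z)=\ell(y-y_0)/z$, and
$$
S:=\gamma y^2+(z-1-\gamma)y+1=\gamma(y-y_0)(y-y_1).
$$
For $f'(x)=(x-z)^{-1}$, the right side of (9) equals $\ell(S/z+y'/m)$, where $y'=\partial_zy$. Hence (2) gives
$$
E[S\Psi]=-\frac zmE[y'\Psi]+\frac{2z}{m\ell}E\sum_i\frac{\lambda_i}{\lambda_i-z}\,\partial_i\Psi.\tag{10}
$$

Put $\xi_0=|y-y_0|$, $\xi_1=|y-y_1|$, $\kappa=|y_0-y_1|$, $\epsilon=|z|/(m\eta)$ and $\Lambda=1+|w-w^{-1}|/\operatorname{Im}w$. Since $\operatorname{Im}y>0$, we have $\xi_1\ge\operatorname{Im}y+\operatorname{Im}w/\sqrt\gamma$. It follows that
$$
\operatorname{Im}y\le\xi_1\le\xi_0+\kappa\lesssim\Lambda\xi_1.
$$
Also,
$$
|y'|\le\frac1\ell\sum_i\frac{\lambda_i}{|\lambda_i-z|^2}=\frac{\operatorname{Im}y}\eta,\qquad |\partial_iS|\le\frac{(\xi_0+\xi_1)|z|}{\ell|\lambda_i-z|^2}.
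$$
For an integer $\nu\ge1$, take $\Psi=S^{\nu-1}\bar S^{\nu}$ in (10). This yields
$$
E|S|^{2\nu}\lesssim\epsilon\, E[\xi_1|S|^{2\nu-1}]+\epsilon^2\Lambda\, E[\xi_1^2|S|^{2\nu-2}].
$$
By Hölder's inequality, $\|S\|_{2\nu}\lesssim\Lambda^{1/2}\epsilon\|\xi_1\|_{2\nu}$. Therefore
$$
\tfrac12\|\xi_0\|_{2\nu}(\|\xi_0\|_{2\nu}+\kappa)\le\|\xi_0(\xi_0+\kappa)\|_{2\nu}\lesssim\Lambda^{3/2}\epsilon\,(\|\xi_0\|_{2\nu}+\kappa),
$$
and so $\|\widehat D(z)\|_{2\nu}\lesssim\Lambda^{3/2}/\eta$.

Now $\eta\asymp(|w|-1)\operatorname{Im}w$, $|J'(w)|\lesssim\Lambda\operatorname{Im}w$ and $\Lambda\lesssim1+(|w|-1)/\operatorname{Im}w$. Using conjugation for the lower half-plane, we obtain
$$
\|\Omega(w)\|_\nu\lesssim\frac1{|w|-1}\Big(1+\frac{|w|-1}{|\operatorname{Im}w|}\Big)^{5/2}.
$$

On $\mathcal A_\delta$, the function $\Omega$ is holomorphic for $|w|>1+\delta/2$. Thus $|\Omega(w)|^{1/3}$ is at most its mean over the disc of radius $\delta/8$ about $w$, whenever $\big||w|-1-\delta\big|\le\delta/8$. Apply Minkowski's inequality in $L^{3\nu}$ to this mean. Since $|\operatorname{Im}w|^{-5/6}$ is locally integrable, the first bound follows for all such $w$. Cauchy's formula then gives the second. ∎

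Put $M(\theta)=\min(k,|\sin\theta|^{-1})$. Angular integrals run over $[0,2\pi]$, so $\int M^2\lesssim k$. For $w=\varrho e^{\mathrm i\theta}$ with $1+1/k\le\varrho\le2$, we have
$$
|w-w^{-1}|^{-1}\lesssim M(\theta),\qquad |U_a(J(w))|\le\varrho^aM(\theta)\quad(a\le k).\tag{11}
$$

**Lemma A.2.** *Let $k\le4m^{1/3}$. Let $u$ be a polynomial of degree at most $k$ such that $|u(J(\varrho e^{\mathrm i\theta}))|\le\varrho^kA(\theta)$ for $1+1/k\le\varrho\le2$. Then*
$$
\Big\|\int u\,dD\Big\|_\nu\lesssim k\int A,\qquad \Big\|\int u'\,dD\Big\|_\nu+\Big\|\iint u[x,x']\,D(dx)D(dx')\Big\|_\nu\lesssim k^2\int AM.
$$

*Proof.* On $\mathcal A_\delta$, the three integrals equal $(2\pi\mathrm i)^{-1}\oint_{|w|=1+\delta}u(J(w))\,g(w)\,dw$, where $g$ is $-\Omega$, $(\Omega/J')'$ and $\Omega^2/J'$, respectively. If $\delta\ge1/k$, then Lemma A.1 and (11) bound $\|1_{\mathcal A_\delta}g\|_{2\nu}$ by constant multiples of $k$, $k^2M$ and $k^2M$.

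Let $\delta_s=2^s/k$ for those $s\ge0$ with $\delta_s\le1$. Partition the sample space according to the first $s$ for which $\mathcal A_{\delta_s}$ holds. The part with index $s$ has probability $O(e^{-c8^s})$, because $k^3\lesssim m$. On its contour, $\varrho^k\le e^{2^s}$. Hölder's inequality and summation over $s$ give the stated bounds on the union of these parts.

The remaining event has probability $O(e^{-cm})$. The coefficients of $u$ in the basis $1,f_1,\dots,f_k$ are $O(\int A)$, by Cauchy's formula at $\varrho=1+1/k$. Hence each of the three integrals is at most $m^2e^{O(k)}(1+\lambda_1)^k\int A$. Gaussian concentration gives $\|(1+\lambda_1)^k\|_{2\nu}\le e^{O(k)}$, so this event contributes $O(\int A)$. ∎

### B. Proof of Lemma 3.1

(a) We have $\Gamma_{ab}-\delta_{ab}=\ell^{-1}\int xU_aU_b\,dD$. Apply Lemma A.2 with degree bound $2k$ and $A\asymp M^2$. Each entry has $L^\nu$ norm $O(k^2/m)$. The Hilbert–Schmidt norm then gives the claim.

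(b) Substitute $\sum_i\delta_{\lambda_i}=\ell\mu+D$ in (9). Up to an additive constant, its right side is
$$
\int\mathcal Lf\,dD-\frac1m\Big\{\int(u'-f')\,dD+\iint u[x,x']\,D(dx)D(dx')\Big\},\tag{12}
$$
where $\mathcal Lf=u-(1-\gamma)f'-2\gamma\int u[\cdot,x']\,\mu(dx')$.

For large $|w|$, take
$$
f(x)=\log(J(w)-x)=\log(\sqrt\gamma\,w)-\sum_{a\ge1}\frac{w^{-a}}af_a(x).\tag{13}
$$
The formula for $y_0$ gives $\mathcal Lf=1-wJ'(w)/(J(w)-x)=1-w\,\partial_wf$. Comparing coefficients shows that $\mathcal Lf_a=af_a$.

Let $R_a=(\mathcal N-a)Y_a$. For $f=\sum_{a\le k}g_af_a$, the variable $\sum_ag_aR_a$ is therefore the centered version of the second term of (12). Suppose that $|f'(J(\varrho e^{\mathrm i\theta}))|\le\varrho^kA(\theta)$ in the range of Lemma A.2. Since $M\ge1$, that lemma gives
$$
\Big\|\sum_ag_aR_a\Big\|\lesssim\frac{k^2}m\int AM.\tag{14}
$$
For $f=f_a$, take $k=a$ and $A\asymp aM$. This proves $\|R_a\|\lesssim a^4/m$.

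For the second claim, two summations by parts give
$$
\Big|\sum_aah_a\zeta^a\Big|\lesssim\max(1,|\zeta|)^{k+2}\min(k^2,|1-\zeta|^{-2}).
$$
For $g_a=h_ae^{\mathrm ia\phi}$, we may thus take $A(\theta)\asymp\{M(\phi+\theta)^2+M(\phi-\theta)^2\}M(\theta)$. By (14) and Fubini's theorem,
$$
\int\Big\|\sum_ah_ae^{\mathrm ia\phi}R_a\Big\|\,d\phi\lesssim\frac{k^2}m\Big(\int M^2\Big)^2\lesssim\frac{k^4}m.\tag{15}
$$
For an integer $N$, the integral $\frac{\mathrm i}{2\pi}\int_0^{2\pi}(\theta-\pi)e^{\mathrm iN\theta}d\theta$ equals $1/N$ if $N\neq0$ and vanishes if $N=0$. Hence
$$
Y_a-W_a=\sum_{b\ne a}\frac{\Pi_bR_a}{b-a}=\frac{\mathrm i}{2\pi}\int_0^{2\pi}(\theta-\pi)\,e^{\mathrm i\theta\mathcal N}e^{-\mathrm ia\theta}R_a\,d\theta.
$$
Multiply by $h_ae^{\mathrm ia\phi}$ and sum over $a$. Since $e^{\mathrm i\theta\mathcal N}$ is unitary, (15) proves the claim.

(c) Put $H=\sum_ah_aY_a$ and $\widetilde H=\sum_ah_aY_a/a$. By (b), $\|\mathcal N\widetilde H-H\|\lesssim k^4/m=o(s)$. For bounded $\varphi$ with bounded derivative, (2) gives
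$$
E[\varphi(H/s)\,\mathcal N\widetilde H]=s^{-1}E\Big[\varphi'(H/s)\cdot2\sum_{a,b}ah_ah_b\Gamma_{ab}\Big].
$$
By (a), twice the double sum differs from $s^2$ by $O(k^5/m)=o(s^2)$ in $L^2$. Thus $E[(H/s)\varphi(H/s)-\varphi'(H/s)]\to0$, and Stein's lemma applies. ∎

### C. Proof of Proposition 3.2

For $k>m^{1/3}$, (4) follows from (3). Assume now that $k\le m^{1/3}$, and let $\Gamma$ have size $2k$.

Let $\Psi$ be a symmetric polynomial of degree at most $k$ in the eigenvalues. It is a polynomial in $Y_1,\dots,Y_k$, so the chain rule gives
$$
\partial_i\Psi=\sum_{a\le k}\psi_aU_a(\lambda_i),
$$
with random coefficients $\psi_a$ that do not depend on $i$. Extend $\psi$ by zeros to $\mathbb R^{2k}$, and put $v(x)=(xU_a(x))_{a\le2k}$. By (2),
$$
\mathcal E(\Psi,\Psi)=2\gamma\,E|\Gamma^{1/2}\psi|^2,\qquad \mathcal E(\varphi(\lambda_j),\Psi)=\frac2mE[\varphi'(\lambda_j)\,\psi\cdot v(\lambda_j)].\tag{16}
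$$

Let $\mathcal G=\mathcal A_{1/k}\cap\{\|\Gamma-I\|_{\rm op}\le1/2\}$. Lemma 3.1(a) and (1) give $P(\mathcal G^c)\lesssim(k^3/m)^6$. On $\mathcal G$ we have $|\psi|\le\sqrt2\,|\Gamma^{1/2}\psi|$. At real points inside the ellipse that defines $\mathcal A_{1/k}$, we have $|U_a|\lesssim a$ and $|U_a'|\lesssim a^3$ for $a\le2k$. At those points, therefore,
$$
|v|\lesssim k^{3/2},\qquad |v'|\lesssim k^{7/2}.\tag{17}
$$

On $\mathcal G^c$ we use the bound $|\psi\cdot v(\lambda_j)|\le(\ell\lambda_1)^{1/2}|\Gamma^{1/2}\psi|$, which always holds. By Hölder's inequality,
$$
E\big[1_{\mathcal G^c}|\psi\cdot v(\lambda_j)|\big]\lesssim m^{1/2}P(\mathcal G^c)^{1/4}\,\mathcal E(\Psi,\Psi)^{1/2}\lesssim k^{3/2}\,\frac{k^3}m\,\mathcal E(\Psi,\Psi)^{1/2}.\tag{18}
$$
Combining (16)–(18), we get $|\mathcal E(\varphi(\lambda_j),\Psi)|\lesssim k^{3/2}m^{-1}\mathcal E(\Psi,\Psi)^{1/2}$.

Take $\Psi=\sum_{k/2<a\le k}\Pi_a\varphi(\lambda_j)$. Then the left side equals $\mathcal E(\Psi,\Psi)$, which is at least $k\|\Psi\|^2/2$. This proves (4).

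For (5), fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Put
$$
H=\sum_a\chi(a/k)\beta_a(x)Y_a,\qquad \tilde v_a=\chi(a/k)v_a(x).
$$
Then $\partial_iH=\ell^{-1}\sum_a\tilde v_aU_a(\lambda_i)$, so $\mathcal E(H,\Psi)=\frac2mE[\psi\cdot\Gamma\tilde v]$. Since $\psi\cdot\tilde v=\psi\cdot v(x)$, we have
$$
\mathcal E(\lambda_j-H,\Psi)=\frac2mE\big[\psi\cdot v(\lambda_j)-\psi\cdot\Gamma\tilde v\big]=\frac2mE\big[\psi\cdot(v(\lambda_j)-v(x))-\psi\cdot(\Gamma-I)\tilde v\big].
$$
On $\mathcal G$, bound the last integrand using (17) and Lemma 3.1(a). On $\mathcal G^c$, use the first integrand. Its first term is covered by (18). Its second term obeys the same bound, because $|\psi\cdot\Gamma\tilde v|\le\|\Gamma\|_{\rm op}^{1/2}|\tilde v|\,|\Gamma^{1/2}\psi|$ and $|\tilde v|\lesssim m^{1/2}$.

With $\epsilon_k=k^2\|\lambda_j-x\|+k^3/m$, the result is
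$$
|\mathcal E(\lambda_j-H,\Psi)|\lesssim k^{3/2}m^{-1}\epsilon_k\,\mathcal E(\Psi,\Psi)^{1/2}.
$$
Choosing $\Psi$ as before gives $\sum_{k/2<a\le k}\|\Pi_a(\lambda_j-H)\|^2\lesssim k^2\epsilon_k^2/m^2$.

It remains to replace $Y_a$ by $W_a$ in $H$. Write $x=J(e^{\mathrm i\theta})$ with $0\le\theta\le\pi$. For $0<\theta\le\pi/2$,
$$
\frac{U_a(x)}a=\frac1{2\sin\theta}\int_{-\theta}^\theta e^{\mathrm ia\phi}\,d\phi .
$$
Replacing $\theta$ by $\pi-\theta$ multiplies $U_a$ by $(-1)^{a-1}$, and the endpoints follow by continuity. In every case, $U_a(x)/a$ is the integral of $e^{\mathrm ia\phi}$ against a measure of total variation at most $\pi/2$. Lemma 3.1(b) with $h_a=\chi(a/k)$ now gives
$$
\Big\|H-\sum_a\chi(a/k)\beta_a(x)W_a\Big\|\lesssim k^4/m^2\le k\epsilon_k/m.
$$
This proves (5). ∎

### D. Proof of Lemma 3.3

Let $F$ be unchanged by row and column permutations. Expand it as $F=\sum_\alpha\widehat F_\alpha\mathsf h_\alpha$ in orthonormal Hermite products. If $\alpha$ involves $u$ rows and $v$ columns, put $\pi(\alpha)=(m)_u(\ell)_v/((n)_u(p)_v)$.

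Each copy of $\alpha$ in $\mathbf X$ appears in $\mathcal BF$ with coefficient $\widehat F_\alpha\pi(\alpha)$. There are $1/\pi(\alpha)$ times as many copies in $\mathbf X$ as in $G$. Hence $\mathcal B$ preserves chaos orders, and
$$
\|\mathcal BF\|^2=\sum_\alpha\widehat F_\alpha^2\,\pi(\alpha),\qquad \pi(\alpha)\le(m/n)^u(\ell/p)^v.\tag{19}
$$
In particular, $\|\mathcal BF\|\le q\|F\|$ when $EF=0$. If $F$ is invariant and lies in the chaos of order $2a$, then sign changes show that every row and column has even degree in $\alpha$. Thus $u,v\le a$.

*A restriction inequality.* Suppose that $F$ lies in the chaos of order $2a$ and is invariant under left multiplication by $O(m)$. We claim that, for $0\le m'\le m$,
$$
\big\|E[F\mid m'\text{ given rows}]\big\|^2\le\prod_{s=0}^{a-1}\frac{m'+2s}{m+2s}\;\|F\|^2.\tag{20}
$$

By the first fundamental theorem for $O(m)$, the coefficient tensor of $F$ has the form $\sum_\sigma\delta_\sigma\otimes T_\sigma$. Here $\sigma$ runs over pairings of $2a$ points, $\delta_\sigma\in(\mathbb R^m)^{\otimes2a}$ is the pairing tensor, and $T_\sigma\in(\mathbb R^\ell)^{\otimes2a}$. Therefore $\|F\|^2=\operatorname{tr}(K(m)\Theta)$, where $K(m)_{\sigma\sigma'}=m^{\mathrm{loops}(\sigma,\sigma')}$ and $\Theta$ is a positive multiple of the Gram matrix of the $T_\sigma$. Conditioning restricts the row indices, and so it replaces $K(m)$ by $K(m')$.

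The matrices $K(m)$ are simultaneously diagonalizable. Their eigenvalues are $\prod_{(i,j)\in\kappa}(m+2j-i-1)$, indexed by the partitions $\kappa$ of $a$ [1, 8]. If $\kappa$ has more than $m'$ rows, the eigenvalue of $K(m')$ is zero. Otherwise all factors are positive. Number the boxes $s=0,\dots,a-1$ row by row. Box $s$ has $2j-i-1\le2s$, and $(m'+c)/(m+c)$ increases with $c$. This proves (20). The same inequality holds for columns.

(a) Suppose that $m/n\le\ell/p$; otherwise use columns. Put $x=\max(m/n,1/2)$, so that $1-x\ge1/(2\tau)$. Since $u,v\ge1$, we have $\pi(\alpha)\le2q^2x^u$.

Retain each row independently with probability $x$, and let $m'\sim\mathrm{Bin}(m,x)$ be the number retained. Then $\sum_\alpha\widehat F_\alpha^2x^u$ is the mean of the left side of (20). With $a'=\min(a,\ell)$, the product in (20) is at most $e^{-(m-m')a'/(3m)}$. The mean of this bound is at most
$$
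\exp\{-m(1-x)(1-e^{-a'/(3m)})\}\le e^{-(1-x)a'/4}\le e^{-a'/(8\tau)}.
$$

(b) The terms of $W_a$ with $u=v=a$ are exactly those of $C_a(G)$. Hence $\|W_a-C_a(G)\|^2=\|W_a\|^2-\|C_a(G)\|^2$.

For an $N\times N$ matrix and fixed $a$, the squared norm of the Wick-ordered trace is $2aN^{2a}(1+O_a(1/N))$, since all other terms involve fewer than $2a$ indices. Restrict this matrix to $m$ rows and $\ell$ columns by (20), and let $N\to\infty$. This gives
$$
\|W_a\|^2\le2a\prod_{s<a}(1+2s/m)(1+2s/\ell)=2a\,(1+O(a^2/m)).
$$
Since also $\|C_a(G)\|^2=2a(1-O(a^2/m))$, the first claim follows.

Counting the submatrices that contain a given cycle gives
$$
\mathcal B[C_a(G)]=q^{-a}\frac{(m)_a(\ell)_a}{(n)_a(p)_a}\,C_a=q^a(1+O(a^2/m))\,C_a.
$$
Together with $\|\mathcal B(W_a-C_a(G))\|\le q\|W_a-C_a(G)\|$, this proves the second claim. ∎

### E. Proof of Theorem 3.4

By A.2, $q\asymp m/n$, and so $q\tau/m\asymp1/d$. In both cases $\tau=o(m^{1/3})$.

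Fix $K\ge1$, and let $k$ be the power of two in $[K\tau,2K\tau)$. Write $\beta_a=\beta_a(x_j)$ and $\epsilon_k=k^2\|\lambda_j-x_j\|+k^3/m$. In case (i), $\epsilon_k\to0$ because $\|\lambda_1-e_+\|\lesssim m^{-2/3}$. In case (ii), $k$ is bounded, and $\max_j\|\lambda_j-x_j\|\to0$ by the Marchenko–Pastur theorem, (1) and uniform integrability.

The square of the left side of (6) equals $\sum_{a\ge1}\|\mathcal B\Pi_a\lambda_j-\beta_aq^aC_a\|^2$. We split this sum at $k$.

For $a\le k$, sum (5) over dyadic blocks, and use (19) and Lemma 3.3(b). The contribution is
$$
O\Big(\frac{q^2k^2\epsilon_k^2}{m^2}+\frac{q^2k^4}{m^3}\Big)=o(d^{-2}).
$$

For $k<a\le\ell$, use Lemma 3.3(a) and (4). For $a>\ell$, use Lemma 3.3(a) and (3). These give
$$
\sum_{a>k}\|\mathcal B\Pi_a\lambda_j\|^2\lesssim\frac{q^2}{m^2}\Big\{\sum_{s\ge1}(2^sk)^2e^{-2^sk/(16\tau)}+e^{-\ell/(8\tau)}\Big\}\lesssim\frac{e^{-K/16}+o(1)}{d^2}.\tag{21}
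$$
Finally, $q\le e^{-1/\tau}$ and $\|C_a\|^2\le2a$, so $\sum_{a>k}\beta_a^2q^{2a}\|C_a\|^2\lesssim e^{-K}/d^2$. Letting first $n\to\infty$ and then $K\to\infty$ proves (6).

Now let $j=1$ and $V=\sum_aq^{a-1}C_a$. Since $\tau^2=o(n)$,
$$
\|V\|^2\sim\sum_a2a\,q^{2a-2}=\frac2{(1-q^2)^2}\asymp\tau^2.
$$
This gives the variance in (7).

For normality, apply Lemmas 3.1 and 3.3(b) to the full matrix $\mathbf X$, with $h_a=q^{a-1}\chi(a/k)$ for $a\ge1$. The absolute second differences of $(ah_a)$ have bounded sum. For $q\le1/2$ this holds because $\sum_aah_a\le4$. For $q>1/2$ it follows by differentiating $xq^{x-1}\chi(x/k)$ twice. Therefore
$$
\Big\|V-\sum_ah_aY_a(\mathbf X)\Big\|\lesssim\tau e^{-K/2}+\frac{k^2}{\sqrt n}+\frac{k^4}n=\tau\,(e^{-K/2}+o(1)).
$$
For each fixed $K$, the standardized sum is asymptotically normal by Lemma 3.1(c). Letting $K\to\infty$ completes the proof. ∎

### F. Proof of Theorem 3.6

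We work first under the null, which Step 1 leaves unchanged. For fixed $a$, Lemmas 3.1(b) and 3.3(b) give $\|Y_a(\mathbf X)-C_a\|\to0$. By Lemma 3.1(c) and the Cramér–Wold device, the $C_a$ converge jointly to independent $N(0,2a)$ variables.

Fix $t<1$. Theorem 3.4 holds along every sequence with $m\to\infty$ and $m\le tn$. So for every $\epsilon>0$ there is $m_0$ such that, for all large $n$ and $m_0\le m\le tn$,
$$
\Big\|\rho_1^\star(m)-E_0\rho_1^\star(m)-\frac{(1+\sqrt{\gamma_n})^2}{\sqrt{np}}\sum_a(m/n)^{a-1}C_a\Big\|\le\frac\epsilon n.
$$
Here we used $q=m/n+O(1/n)$ and $\gamma=\gamma_n+O(1/m)$. By (19), the terms with $m<m_0$ contribute $O_{m_0}(1/n)$. Moreover, $\sum_{m\le tn}(m/n)^{a-1}=nt^a/a+O(t^{a-1})$. With $T_a=\sum_it_i^a$, we obtain
$$
Z_n=\sum_a\frac{T_a}{2a}\,C_a+o_{L^2}(1)\Rightarrow N(0,\omega^2).\tag{22}
$$

Let $D$ and $J$ now refer to the full matrix. Theorem 3 of [20] states that under the null
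$$
\log L_n=-\frac12\sum_i\int\log(J(1/t_i)-x)\,D(dx)+\kappa_n+o_P(1),
$$
with deterministic $\kappa_n$, and that $\log L_n\Rightarrow N(-\omega^2/2,\omega^2)$.

Fix $\delta\in(0,1]$ with $(1+\delta)\max_it_i<1$. On $\mathcal A_\delta$, whose probability tends to one, (13) turns the first term into $\sum_a\frac{T_a}{2a}\int f_a\,dD$. Lemma A.1 and Cauchy's formula give $\|1_{\mathcal A_\delta}\int f_a\,dD\|\lesssim(1+\delta)^a/\delta$. The tail of the series is therefore uniformly small in probability.

For fixed $a$, the integral $\int f_a\,dD$ equals $C_a+o_P(1)$ plus a deterministic number. Truncating the series at a slowly growing index, we get $\log L_n=Z_n+\kappa_n'+o_P(1)$ with deterministic $\kappa_n'$. Comparing the two limit laws forces $\kappa_n'\to-\omega^2/2$.

Le Cam's first lemma gives contiguity, so the expansion also holds under the alternative. His third lemma gives $Z_n\Rightarrow N(\omega^2,\omega^2)$ there. The resulting power is the envelope for invariant tests by [20, Propositions 4 and 5].

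Finally, by (6) and (22), the standardized $\rho_1^\star$ and $\log L_n$ are jointly asymptotically normal under the null. Their limiting covariance is $2^{-1/2}(1-q^2)\sum_aq^{a-1}T_a=\Delta_q$. Another application of the third lemma proves (8). ∎

### G. Proof of Theorem 3.7

Let $\varphi$ be bounded and Lipschitz, and put $F=\varphi((\lambda_1-e_+)/b_m)$. Then $\mathcal BF=\int\varphi\,dQ^\star$ and $E\mathcal BF\to E\varphi(\mathrm{TW}_1)$.

(a) Suppose that $d/n^{2/3}\to\infty$. Summing as in (21), now over all dyadic blocks, gives $\operatorname{Var}(\mathcal BF)\lesssim m^{4/3}/d^2\to0$. Thus $Q^\star\Rightarrow\mathrm{TW}_1$ in probability. Since $E\int x^4\,dQ^\star$ is bounded by (1), the first two moments also converge in probability.

Conversely, suppose that $d=O(n^{2/3})$ along a subsequence. Then $m\asymp n$ and $\tau\gtrsim n^{1/3}$. Choose $\varphi$ with $\operatorname{Var}\varphi(\mathrm{TW}_1)>0$. By (3), $\sum_aa\|\Pi_aF\|^2\lesssim m^{1/3}$. For a large fixed $K$, at least half of $\operatorname{Var}F$ therefore lies in the components with $a\le Km^{1/3}$.

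Both $1-m/n$ and $1-\ell/p$ are at most $2/\tau$. On those components, $\pi(\alpha)\ge(1-4/\tau)^{2a}$, which is bounded away from zero. By (19), $\operatorname{Var}(\mathcal BF)$ stays bounded away from zero. Since $F$ is bounded, $Q^\star$ cannot converge in probability to a deterministic law.

(b) For $\alpha$ in the chaos of order $2a$, a union bound gives $1-\pi(\alpha)\le4a/\tau$. By (19) and (3),
$$
E(\sigma_1^\star)^2=\|\lambda_1\|^2-\|\mathcal B\lambda_1\|^2\le\frac4\tau\sum_aa\|\Pi_a\lambda_1\|^2\lesssim\frac d{n^2}=o(b_m^2).
$$
By symmetry, the left side is also the mean squared difference between $\rho_1^\star$ and the largest eigenvalue of any one submatrix. The latter has the TW limit, and the claim follows. ∎
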